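# Testing the direction of aggregation in stepped wedge cluster randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects in a stepped wedge cluster randomized trial can be averaged horizontally or vertically, and over individuals or clusters. Fang et al. (2025) proposed jackknife Wald tests for equality of the four resulting estimands. In this article, we ask whether these tests have their nominal size. We work on the difference scale, with $J\ge4$ periods and a growing number of clusters, under regularity and nondegeneracy conditions.

The null hypothesis is singular when expected enrollment and the individual-average effect are both constant over time. At any fixed null law, the horizontal-versus-vertical test with critical value $c$ has limiting rejection probability at most $\max\{\Pr(\chi^2_1>c),\Pr(\chi^2_{J-3}>4c)\}$. This bound is sharp for the unadjusted estimator, whose 5% test is therefore pointwise valid exactly when $J\le10$. The proof uses a new sharp inequality for singular Wald statistics, which improves a bound of Drton and Xiao.

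The global test is conservative at singular laws whose mean effect depends on neither size nor period. With the unadjusted estimator, however, its worst-case limiting size is one, for every $J\ge4$ and every critical value. We give two repairs. A jackknife with frozen period weights provides valid inference for the contrasts given the observed sizes. A minimum-distance test is valid for the super-population hypothesis with $J-1$ degrees of freedom, and this calibration cannot be lowered in general.

## 1 Introduction

Stepped wedge cluster randomized trials (SW-CRTs) move clusters from control to intervention at randomized times. If the effect of the intervention is related to the number of people enrolled, its average depends on how observations are weighted. Kahan et al. (2023) discussed this issue for parallel-arm trials, and Chen and Li (2025) defined weighted estimands for SW-CRTs.

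Fang et al. (2025) organized the choices into four super-population estimands. An effect is averaged over individuals or clusters, and the averaging runs horizontally (across periods first) or vertically (within periods first). They estimated all four by model-robust standardization. Later work has addressed precision and Bayesian estimation in SW-CRTs (Lyu and Wang, 2026; Liu et al., 2026).

Fang et al. also used differences among the four estimates to test for informative sizes. Their global test is reported by default in the `MRStdLCRT` package. One of its three contrasts has no counterpart in a single-period trial: the difference between the horizontal and vertical individual-average effects. This contrast is an inner product of two estimated vectors. Both vectors vanish in the most ordinary null scenario, with stable enrollment and a stable effect, and there the delta method fails. To our knowledge, the consequences have not been examined.

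Singular Wald tests have their own literature. Glonek (1993) found the limit $\chi^2_1/4$ for a product of two parameters. Gaffke et al. (1999, 2002) studied a related bilinear hypothesis, the absence of confounding in a regression. Drton and Xiao (2016) proved the upper bound $\chi^2_k/4$ for a quadratic form in $k$ variables. Dufour et al. (2025) treated general polynomial restrictions. Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) developed minimum-distance inference for curved and degenerate hypotheses. These results do not determine the size of the stepped wedge tests, because informative sizes make the two vectors dependent.

In this article, we determine the worst-case pointwise size of the horizontal-versus-vertical test and of the global test. We first replace the dimension in the Drton–Xiao bound by the larger index of inertia, which is optimal. We then construct trials that realize the worst cases and develop valid alternatives. All proofs are in the Appendices.

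## 2 Formalizing the contrasts among the four estimands

### 2.1 Notation and general definition

Consider a cross-sectional SW-CRT with $I$ clusters and $J\ge4$ periods. The index $j$ runs over the $K=J-2$ roll-out periods $2,\dots,J-1$, and we put $d=J-3$. A cluster has sizes $N=(N_j)$ with $N_j\ge1$, total $N_+=\sum_jN_j$, and cell-mean potential outcomes $\overline Y_j(z)$. Write $\Delta_j=\overline Y_j(1)-\overline Y_j(0)$.

Sizes, covariates and potential outcomes are independent across clusters, with common law $P$. Adoption times are completely randomized in fixed proportions, independently of these variables. The treatment indicator $Z_j$ has mean $e_j\in(0,1)$, and we observe $\overline Y_j=\overline Y_j(Z_j)$. Limits are taken as $I\to\infty$ unless stated otherwise.

Define three cell weights and the corresponding period effects:
$$
\omega^{(1)}_j=N_j,\quad \omega^{(2)}_j=N_j/N_+,\quad \omega^{(3)}_j=1,\qquad 
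\tau^{(r)}_j=\frac{E[\omega^{(r)}_j\Delta_j]}{E[\omega^{(r)}_j]}.
$$
Let $p_j=E[N_j]/E[N_+]$, $q_j=E[N_j/N_+]$ and $u_j=1/K$. The four estimands are
$$
\tau^{\rm h}_{\rm I}=p\cdot\tau^{(1)},\qquad \tau^{\rm v}_{\rm I}=u\cdot\tau^{(1)},\qquad \tau^{\rm h}_{\rm C}=q\cdot\tau^{(2)},\qquad \tau^{\rm v}_{\rm C}=u\cdot\tau^{(3)}. \tag{1}
$$
Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $\mathbb S$ of vectors with sum zero. Put $\pi=p-u$ and $\eta=\Pi\tau^{(1)}$, both in $\mathbb S$. The contrasts of interest are
$$
B=(\tau^{\rm v}_{\rm I}-\tau^{\rm h}_{\rm C},\ \tau^{\rm v}_{\rm I}-\tau^{\rm v}_{\rm C}),\qquad D=\tau^{\rm h}_{\rm I}-\tau^{\rm v}_{\rm I}=\pi\cdot\eta .
$$
The last identity is the covariance representation in Web Appendix H of Fang et al. The *direction null* is $D=0$. The *global null*, that all four estimands agree, is $\gamma:=(B,D)=0$.

### 2.2 The estimators and the tests

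Let $m_{ij}(z;\beta)$ be a working prediction of $\overline Y_{ij}(z)$ from baseline covariates and sizes, and let $\widehat m_{ij}(z)=m_{ij}(z;\widehat\beta)$. The standardization estimator is $\widehat\tau^{(r)}_j=\widehat\mu^{(r)}_j(1)-\widehat\mu^{(r)}_j(0)$, where
$$
\widehat\mu^{(r)}_j(z)=\frac{\sum_i\omega^{(r)}_{ij}\widehat m_{ij}(z)}{\sum_i\omega^{(r)}_{ij}}+\frac{\sum_i\omega^{(r)}_{ij}\mathbb I(Z_{ij}=z)\{\overline Y_{ij}-\widehat m_{ij}(z)\}}{\sum_i\omega^{(r)}_{ij}\mathbb I(Z_{ij}=z)} .
$$
The estimands (1) are estimated by substituting these and the sample versions $\widehat p,\widehat q$. Taking $m=0$ gives the *unadjusted estimator*. So does any working model whose mean contains only period and treatment terms.

For a statistic $\widehat s$, let $\widehat s^{(-i)}$ be its value without cluster $i$, and let $\widehat V_s$ be its jackknife covariance matrix. The *direction test* and the *global test* reject for large values of
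$$
T=\widehat D^2/\widehat V_D,\qquad W=\widehat\gamma^\top\widehat V_\gamma^{-1}\widehat\gamma .
$$
Here $T$ is the square of the fourth statistic in Web Appendix H of Fang et al. Their global $F$ statistic equals $W/3$, because their contrasts are an invertible linear transformation of $\gamma$. Their reference distributions correspond asymptotically to $\chi^2_1$ for $T$ and $\chi^2_3$ for $W$.

We assume the following throughout.

**Assumption 1.** $E[N_+^2]$ and $E[N_j^2\overline Y_j(z)^2]$ are finite. The prediction is continuously differentiable in a finite-dimensional $\beta$ on a neighborhood of some $\beta^*$. On that neighborhood, $E[N_j^2\sup_\beta(m_j^2+|\partial_\beta m_j|^2)]<\infty$. Finally,
$$\widehat\beta-\beta^*=O_p(I^{-1/2}),\qquad \sum_i|\widehat\beta^{(-i)}-\widehat\beta|^2=O_p(I^{-1}).$$

These are the usual rates for smooth estimating equations, and the working model may be misspecified. The unadjusted estimator needs only the two moment conditions in the first sentence.

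Stack the period effects into $\tau\in\mathbb R^{3K}$ and put $\theta=(p,q,\tau)$. We also use the period effects given the observed sizes, denoted by $\tau^N$, with entries
$$
\textstyle\sum_i\omega^{(r)}_{ij}E[\Delta_{ij}\mid N_i]\big/\sum_i\omega^{(r)}_{ij},
$$
where $N_i$ is the size vector of cluster $i$.

**Lemma 1.** The estimator $\widehat\theta$ is asymptotically linear, with an influence function $\psi$. Its $p$- and $q$-components are functions of $N$. Its $\tau$-component $\varphi$ satisfies
$$
E[\varphi^{(r)}_j\mid N]=\frac{\omega^{(r)}_j}{E[\omega^{(r)}_j]}\{E[\Delta_j\mid N]-\tau^{(r)}_j\}. \tag{2}
$$
The vector $\sqrt I(\widehat\theta-\theta,\tau^N-\tau)$ is asymptotically centered normal, with the covariance of $(\psi,E[\varphi\mid N])$. Moreover, $I\widehat V_\theta\to_p\operatorname{Cov}\psi$, and
$$\sum_i|\widehat\theta^{(-i)}-\widehat\theta|^2=O_p(I^{-1}),\qquad \max_i|\widehat\theta^{(-i)}-\widehat\theta|=o_p(I^{-1/2}).$$

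### 2.3 The singular null hypothesis

The vector $\vartheta=(B,\pi,\eta)$ is a smooth function of $\theta$, so Lemma 1 carries over to it. Write $\psi_B,\psi_\pi,\psi_\eta$ for its influence functions and
$$
\sqrt I(\widehat\vartheta-\vartheta)\Rightarrow(G,U,V)\sim\mathcal N(0,\Omega)\quad\text{on }\mathbb R^2\times\mathbb S\times\mathbb S .
$$
We call $P$:

- *nondegenerate* if $\Omega$ is positive definite;
- *singular* if $\pi=\eta=0$;
- *homogeneous* if $E[\Delta_j\mid N]$ is the same constant for all $j$ and $N$.

A homogeneous law satisfies the global null, although its outcome levels may depend on size. It is singular exactly when expected enrollment is constant over the roll-out.

Put $X=(U,V)$ and $Q(X)=U\cdot V$, so that $\nabla Q=(V,U)$. Define $C$ by $E[X\mid G]=CG$, and let $\Omega_\perp=\operatorname{Cov}(X-CG)$.

**Lemma 2.** Let $P$ be nondegenerate. If $P$ is not singular, then $T\Rightarrow\chi^2_1$ under the direction null and $W\Rightarrow\chi^2_3$ under the global null. If $P$ is singular, then $I\widehat D\Rightarrow U\cdot V$, and under the respective nulls the limits are
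$$
T_\infty=\frac{Q(X)^2}{\nabla Q^\top\Omega_{XX}\nabla Q},\qquad
W_\infty=G^\top\Omega_{GG}^{-1}G+\frac{\{Q(X)-\nabla Q^\top CG\}^2}{\nabla Q^\top\Omega_\perp\nabla Q}. \tag{3}
$$

## 3 Size of the tests for informative sizes

### 3.1 A sharp inequality for singular Wald statistics

Our first result is not specific to trials.

**Theorem 1.** Let $f\neq0$ be a real quadratic form with $a$ positive and $b$ negative eigenvalues. For every $c>0$,
$$
\sup_{\Sigma\succ0}\ \Pr_{Y\sim\mathcal N(0,\Sigma)}\left\{\frac{f(Y)^2}{\nabla f(Y)^\top\Sigma\nabla f(Y)}>c\right\}=\Pr\{\chi^2_{\max(a,b)}>4c\}.
$$

Proposition 3.6 of Drton and Xiao (2016) gives the upper bound with $a+b$ degrees of freedom. They also obtained the smaller bound in two special cases: bivariate forms, and the tetrad under a Kronecker covariance. Theorem 1 gives the exact envelope for every quadratic form. For $U\cdot V$ we have $a=b=d$, so it halves the degrees of freedom.

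### 3.2 Comparing the horizontal and vertical individual-average estimands

**Theorem 2.** Fix $J\ge4$ and $c>0$. For every working model and every nondegenerate law satisfying the direction null,
$$
\lim_{I\to\infty}\Pr(T>c)\le\max\{\Pr(\chi^2_1>c),\ \Pr(\chi^2_{J-3}>4c)\}. \tag{4}
$$
For the unadjusted estimator and any allocation, the supremum of the left side over these laws equals the right side.

At the 5% level $4c=15.37$, and
$$\Pr(\chi^2_7>15.37)=0.032,\qquad \Pr(\chi^2_8>15.37)=0.052.$$
The test is therefore pointwise valid for every working model when $J\le10$, and this guarantee fails for every $J\ge11$. The earlier bound would establish validity only for $J\le6$.

**Remark 1.** The guarantee concerns fixed laws. Suppose expected enrollment differs between periods by an amount of order $I^{-1/2}$. Then, for every $J\ge4$, the unadjusted 5% test can have limiting null rejection probability $0.14$ (Appendix E).

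Over-rejection does not require an unusual law. It occurs in long trials whenever the effect varies monotonically with independently fluctuating cell sizes.

**Proposition 1.** Suppose the $N_j$ are independent, with a common nonconstant distribution of mean $n$. Suppose also that $E[\Delta_j\mid N]=h(N_j)$ with $h$ strictly monotone. Then $P$ is singular, so $D=0$, and for every working model
$$
E[U\cdot V]=(1-K^{-1})\kappa,\qquad \kappa=n^{-2}E\big[N_j^2\{h(N_j)-\tau^{\rm h}_{\rm I}\}\big]\ne0. \tag{5}
$$
Now let $J$ vary, with $h$ and the size distribution fixed and $e_j=(j-1)/(J-1)$. Assume that the laws are nondegenerate and that $E[N_j^2\overline Y_j(z)^2]$ is bounded uniformly in $J,j,z$. Then the unadjusted test satisfies
$$\lim_{J\to\infty}\lim_{I\to\infty}\Pr(T>c)=1\quad\text{for every }c>0.$$

### 3.3 The global test

The global test adds two regular contrasts to the singular one. One might expect this only to add two degrees of freedom to (4). In fact, it removes the bound altogether.

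**Theorem 3.** Fix $J\ge4$ and consider nondegenerate singular laws satisfying the global null.

(a) If $P$ is homogeneous, then for every working model and $c>0$,
$$
\Pr(\chi^2_2>c)<\lim_{I\to\infty}\Pr(W>c)<\Pr(\chi^2_3>c).
$$

(b) If $E[U\mid G]\cdot E[V\mid G]$ is not identically zero, then
$$
\lim_{c\to\infty}\ \frac{\lim_{I\to\infty}\Pr(W>c)}{\Pr(\chi^2_3>c)}=\infty .
$$

(c) For the unadjusted estimator, any allocation and every $c>0$,
$$
\sup_P\ \lim_{I\to\infty}\Pr(W>c)=1 .
$$
This holds even over laws with bounded outcomes and cell sizes in $\{1,2,3\}$.

Part (a) places the limiting size of the 5% test strictly between $0.020$ and $0.05$. Fang et al. reported conservative rejection rates in their simulations. In the setting of (a), some conservativeness of the global test persists however many clusters are enrolled.

The condition in (b) holds for all $\Omega$ outside a proper algebraic subset. Part (c) shows that no larger critical value repairs the test.

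**Remark 2.** Dufour et al. (2025) show that a Wald statistic for several restrictions can diverge under the null. Part (c) describes a different failure. Here $W$ converges at each law, but the family of limits is not tight. Section 5 of their 2013 preprint states a chi-square envelope for the convergent case. Part (c) shows that no such envelope holds in general when linear and quadratic restrictions are combined.

## 4 Valid hypothesis testing procedures

### 4.1 Jackknifing with frozen period weights

Write $\widehat\gamma=\widehat L\widehat\tau$, where
$$
\widehat L=\begin{pmatrix}u^\top&-\widehat q^\top&0\\ u^\top&0&-u^\top\\ \widehat\pi^\top&0&0\end{pmatrix}.
$$
When a cluster is deleted, we recompute the period effects but keep $\widehat p$ and $\widehat q$ at their full-sample values. This needs no additional model fits and gives
$$
W^*(\gamma_0)=(\widehat\gamma-\gamma_0)^\top(\widehat L\widehat V_\tau\widehat L^\top)^{-1}(\widehat\gamma-\gamma_0).
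$$
Its natural target is $\gamma^N=\widehat L\tau^N$, the contrasts among the four estimands given the sizes actually enrolled. Under homogeneity, $\gamma^N=0$.

Conditional targets of this kind were studied by Abadie et al. (2014). Treating an asymptotically independent Jacobian as fixed is the device of Kleibergen (2005).

**Theorem 4.** Suppose $\operatorname{Cov}\varphi$ is positive definite, and let $c>0$.

(a) Whether or not $P$ is singular or null,
$$\lim_{I\to\infty}\Pr\{W^*(\gamma^N)>c\}\le\Pr(\chi^2_3>c).$$
Equality holds if each $E[\Delta_j\mid N]$ is free of $N$. In particular, $W^*(0)\Rightarrow\chi^2_3$ under homogeneity.

(b) If $P$ is homogeneous and nondegenerate, then $\Pr\{W>c\ge W^*(0)\}\to0$. If it is also singular, then $\liminf\Pr\{W^*(0)>c\ge W\}>0$. Both statements persist under every sequence of alternatives mutually contiguous with $P$.

As a test of homogeneity, the frozen version therefore has exact asymptotic size and loses no local power. It has strictly greater local power when expected enrollment is stable. Inverting $W^*$ gives a simultaneous confidence region for $\gamma^N$.

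### 4.2 Testing the super-population hypothesis

The vector $\gamma^N$ can be nonzero when $\gamma=0$, so $W^*(0)$ does not test the global null itself. For that purpose, define
$$
M=\min\{(\widehat\vartheta-\vartheta)^\top\widehat V_\vartheta^{-1}(\widehat\vartheta-\vartheta):\ B=0,\ \pi\cdot\eta=0\}.
$$
This is a minimum-distance statistic of the type used by Andrews and Mikusheva (2016) and Bei and Navjeevan (2026). Here its least favorable distribution has a closed form.

**Theorem 5.** Consider any sequence of laws satisfying the global null such that $\sqrt I(\widehat\vartheta-\vartheta_I)\Rightarrow\mathcal N(0,\Omega)$ and $I\widehat V_\vartheta\to_p\Omega\succ0$. For every $c>0$,
$$
\limsup_{I\to\infty}\Pr(M>c)\le\Pr(\chi^2_{J-1}>c).
$$
For the unadjusted estimator, fixed nondegenerate laws approach this bound arbitrarily closely.

The sequences in Theorem 5 may approach the singularity at any rate.

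## 5 Numerical illustration

Table 1 evaluates the bound in Theorem 2.

**Table 1.** Worst-case pointwise limiting size of the nominal 5% direction test.

| Periods $J$ | 4–10 | 11 | 13 | 15 | 17 | 21 | 25 |
|---|---|---|---|---|---|---|---|
| Size | 0.050 | 0.052 | 0.119 | 0.222 | 0.354 | 0.637 | 0.846 |

The shift (5) is visible in the simulations of Fang et al. Their Scenario C2 has $J=6$, $I=30$ and sizes uniform on $\{20,\dots,100\}$. Replacing the overall average size by 60, the conditional effect is
$$
h(x)=\text{constant}+\sqrt x/75+x^2\log x/2400 .
$$
This gives $\kappa\approx1.95$. The horizontal and vertical individual-average estimands are both about $8.13$. Nevertheless, (5) predicts that their estimators differ on average by about $(3/4)(1.95)/30=0.049$, whatever the working model.

Their Web Appendix I reports absolute relative biases of 1.186% and 1.784% for the two unadjusted estimators. Under working model W1, the figures are 1.396% and 1.983%. On the outcome scale, these gaps are $0.049$ and $0.048$.

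## 6 Discussion

In this article, we have shown that the direction of aggregation creates a singular testing problem. With stable enrollment and a homogeneous effect, the singularity makes the global test conservative. When effects depend on size, it can make both tests reject far too often, even though the estimands being compared are equal.

The appropriate repair depends on the question. The frozen jackknife is suitable for assessing homogeneity, or for describing how much the weighting matters in the enrolled clusters. The minimum-distance test addresses equality of the super-population estimands, at the price of a critical value that grows with $J$.

Our results are asymptotic and concern the difference scale. We have not studied the new procedures in small samples. The sharpness statements are proved for the unadjusted estimator, and a particular adjusted estimator may have a smaller worst case. The exact size of the direction test over drifting sequences remains open.

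## Appendix A. Proof of Lemma 1

For all $j,r,z$, collect the variables
$$\omega,\qquad \omega m(z;\beta),\qquad \omega\mathbb I(Z=z),\qquad \omega\mathbb I(Z=z)\{\overline Y-m(z;\beta)\}$$
of cluster $i$ in a vector $H_i(\beta)$. Let $\overline H(\beta)$ be its sample average and $H(\beta)$ its mean. Since $\omega_j^{(r)}\le N_j$, Assumption 1 gives square-integrable envelopes for $H_i$ and $\partial_\beta H_i$.

We have $\widehat\theta=\Psi\{\overline H(\widehat\beta)\}$ for a map $\Psi$ that is smooth near $H(\beta^*)$. Randomization gives $\Psi\{H(\beta)\}=\theta$ for every $\beta$. Differentiating at $\beta^*$ gives $\dot\Psi\dot H=0$.

Apply the uniform law of large numbers within each treatment sequence. It shows that $\partial_\beta\overline H=\dot H+o_p(1)$ uniformly on shrinking neighborhoods of $\beta^*$. The same holds uniformly over the leave-one-out averages, because the largest envelope is $o_p(\sqrt I)$. Hence
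$$
\widehat\theta-\theta=I^{-1}\sum_i\psi_i+o_p(I^{-1/2}),\qquad \psi_i=\dot\Psi\{H_i(\beta^*)-H(\beta^*)\}.
$$
The components for $p_j$ and $q_j$ are $(N_j-p_jN_+)/E[N_+]$ and $N_j/N_+-q_j$.

For the remaining components, suppress $j$ and $r$. Put $m_z=m(z;\beta^*)$ and $b_z=E[\omega\{\overline Y(z)-m_z\}]/E[\omega]$. Then
$$
\varphi=\frac{\omega}{E[\omega]}\Big\{m_1+b_1-m_0-b_0-\tau+\frac Ze(\overline Y-m_1-b_1)-\frac{1-Z}{1-e}(\overline Y-m_0-b_0)\Big\}. \tag{6}
$$
Averaging over $Z$ gives $\omega(\Delta-\tau)/E[\omega]$, which proves (2). The right side of (2) is also the influence function of the ratio defining $\tau^N$.

All these influence functions have mean zero given the adoption time. The central limit theorem within each sequence therefore gives the stated normal limit.

For the jackknife, uniformly in $i$,
$$
\overline H^{(-i)}(\widehat\beta^{(-i)})-\overline H(\widehat\beta)=-\frac{H_i(\widehat\beta)-\overline H(\widehat\beta)}{I-1}+\{\dot H+o_p(1)\}(\widehat\beta^{(-i)}-\widehat\beta).
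$$
The squared norms of these increments sum to $O_p(I^{-1})$. Also $I^{-1}\sum_i|H_i(\widehat\beta)-H_i(\beta^*)|^2=o_p(1)$. Expanding $\Psi$ and using $\dot\Psi\dot H=0$ gives
$$
\widehat\theta^{(-i)}-\widehat\theta=-\frac{\psi_i}{I-1}+r_i,\qquad \sum_i|r_i|^2=o_p(I^{-1}).
$$
The remaining claims follow from the law of large numbers and $\max_i|\psi_i|=o_p(\sqrt I)$. ∎

## Appendix B. Proof of Lemma 2

If $(\pi,\eta)\ne0$, the map $\vartheta\mapsto(B,\pi\cdot\eta)$ has full rank, and the delta method applies.

Suppose $\pi=\eta=0$. Let $a_i=\widehat\pi^{(-i)}-\widehat\pi$ and $b_i=\widehat\eta^{(-i)}-\widehat\eta$. Then
$$
\widehat D^{(-i)}-\widehat D=\widehat\eta\cdot a_i+\widehat\pi\cdot b_i+a_i\cdot b_i ,
$$
and Lemma 1 gives
$$\sum_i(a_i\cdot b_i)^2\le\max_i|a_i|^2\sum_i|b_i|^2=o_p(I^{-2}).$$
Consequently $\{\sqrt I(\widehat B-B),I\widehat D\}\Rightarrow\{G,Q(X)\}$. Jointly, the correspondingly scaled jackknife covariance converges to
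$$
\begin{pmatrix}\Omega_{GG}&\Omega_{GX}\nabla Q\\ \nabla Q^\top\Omega_{XG}&\nabla Q^\top\Omega_{XX}\nabla Q\end{pmatrix}.
$$
This matrix is almost surely invertible, and block inversion gives (3). ∎

Both limits in (3) scale quadratically with the Gaussian vector. In whitened polar coordinates, each is a squared radius times an independent angular factor. They therefore have no atoms at $c>0$. Moreover, if two such variables are strictly ordered almost surely, their tail probabilities are strictly ordered at every $c>0$.

## Appendix C. Proof of Theorem 1

After whitening and rotating, the ratio becomes
$$
\frac{(\sum_l\lambda_l\xi_l^2)^2}{4\sum_l\lambda_l^2\xi_l^2},
$$
with independent standard normal $\xi_l$. By Sylvester's law of inertia, $a$ of the $\lambda_l$ are positive and $b$ are negative. Every such list arises from some $\Sigma\succ0$.

Partition the nonzero eigenvalues into $\max(a,b)$ blocks, each a singleton or a pair of opposite signs. For block $k$, put $f_k=\sum_{l\in k}\lambda_l\xi_l^2$ and $\Gamma_k=4\sum_{l\in k}\lambda_l^2\xi_l^2$. The Cauchy–Schwarz inequality gives
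$$
\frac{(\sum_kf_k)^2}{\sum_k\Gamma_k}\le\sum_k\frac{f_k^2}{\Gamma_k}.
$$
The summands on the right are independent. A singleton contributes $\chi^2_1/4$.

A pair also contributes $\chi^2_1/4$. This is the theorem of Glonek (1993), in the form of Theorem 3.4(a) of Drton and Xiao (2016): if $\lambda_1\lambda_2<0$, then
$$\frac{(\lambda_1\xi_1^2+\lambda_2\xi_2^2)^2}{\lambda_1^2\xi_1^2+\lambda_2^2\xi_2^2}\sim\chi^2_1.$$
The right side of the Cauchy–Schwarz bound is thus distributed as $\chi^2_{\max(a,b)}/4$.

For sharpness, assume without loss of generality that $a\ge b$. Set the positive eigenvalues equal to one and let the negative ones tend to zero. The ratio converges almost surely to a $\chi^2_a/4$ variable. ∎

## Appendix D. Construction of least favorable trials

This appendix concerns the unadjusted estimator. All individuals in a cell share the same potential outcomes. Data in periods $1$ and $J$ play no role.

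### D.1 Ensuring nondegeneracy

Under the law $P_0$, the sizes are independent and uniform on $\{1,2,3\}$. Both potential outcomes in cell $j$ equal an independent random sign $\xi_j$.

Let $P'$ be any law with bounded outcomes and sizes in $\{1,2,3\}$, and put $P'_\varepsilon=(1-\varepsilon)P'+\varepsilon P_0$. By (6), its covariance $\Omega_\varepsilon$ is continuous on $0\le\varepsilon\le1$. We claim that it is positive definite for $\varepsilon>0$.

Suppose $s\cdot\psi_B+a\cdot\psi_\pi+b\cdot\psi_\eta=0$ almost surely, with $s\in\mathbb R^2$ and $a,b\in\mathbb S$. On the support of $P_0$, the coefficient of each $\xi_j$ must vanish. Hence
$$
\Big(b_j+\frac{s_1+s_2}K\Big)\frac{N_j}{E[N_j]}-s_1\frac{N_j}{N_+}-\frac{s_2}K=0\quad\text{on }\{1,2,3\}^K .
$$
Varying the size of another period gives $s_1=0$. Varying $N_j$ then gives $s_2=b_j=0$.

What remains is $a\cdot N-(a\cdot p)N_+=0$ on the same grid. This makes $a$ a constant vector, so $a=0$. The claim follows.

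When letting $\varepsilon\to0$ below, we couple the Gaussian limits as $\Omega_\varepsilon^{1/2}$ times a single standard normal vector.

### D.2 Removing the randomization noise

Given functions $y_j(N)$, set
$$
\overline Y_j(1)=e_jy_j/N_j,\qquad \overline Y_j(0)=-(1-e_j)y_j/N_j. \tag{7}
$$
Then $\Delta_j=y_j/N_j$. The treatment indicator cancels from (6), leaving $\varphi=\omega(\Delta-\tau)/E[\omega]$.

Write $y_+=\sum_jy_j$, and suppose that
$$
E[N_j]=2,\quad E[y_j]=0\ \text{ for all }j,\qquad E[y_+/N_+]=0,\qquad E\Big[\sum_jy_j/N_j\Big]=0. \tag{8}
$$
The law is then singular, all four estimands are zero, and
$$
\psi_\pi=\frac{\Pi N}{2K},\quad \psi_\eta=\frac{\Pi y}2,\quad \psi_{B_1}=\frac{y_+}{2K}-\frac{y_+}{N_+},\quad \psi_{B_2}=\frac{y_+}{2K}-\frac1K\sum_j\frac{y_j}{N_j}. \tag{9}
$$
With $y_j=N_j\Delta_j$, the conditions (8) are linear in the law and hold under $P_0$. Mixing with $P_0$ therefore produces nondegenerate singular laws in the global null.

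### D.3 The first law

Let the $N_j$ be independent and uniform on $\{1,3\}$, and take $y_j=N_j-2+g(N_+)$.

Here $\sum_j1/N_j=(4K-N_+)/3$. Thus (8) prescribes the inner products of $g$ with the three functions $1$, $1/N_+$ and $4K-N_+$. These are linearly independent on the $K+1\ge3$ values of $N_+$, so a suitable $g$ exists.

By (9),
$$\psi_\eta=K\psi_\pi,\qquad \operatorname{Cov}\psi_\pi=\sigma^2\Pi,\qquad \sigma^2=1/(4K^2).$$

### D.4 The second law

Use three equally likely cluster types, with $N_j=2$ and $y_j=0$ for $j>3$.

| Type | $N_2$ | $N_3$ | $y_2$ | $y_3$ | $N_+$ | $y_+$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 2 | $7K+\frac12$ | $-5K-\frac32$ | $2K-1$ | $2K-1$ |
| 2 | 2 | 3 | $-7K-\frac12$ | $9K+\frac32$ | $2K+1$ | $2K+1$ |
| 3 | 3 | 1 | $0$ | $-4K$ | $2K$ | $-4K$ |

The values of $y_+/N_+$ are $1,1,-2$. Summed over types, $y_2/N_2$ gives $\frac72K+\frac14$, and $y_3/N_3$ gives its negative. So (8) holds.

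By (9), $\psi_{B_1}$ takes the values $(-1,1,0)/(2K)$, while $\psi_{B_2}=2$ at type 3. These two functions are linearly independent, so they span all centered functions of the type.

Hence $\Omega_{GG}\succ0$ and $(\psi_\pi,\psi_\eta)=C_0\psi_B$ for some matrix $C_0$. At type 3 we have $\psi_\pi\cdot\psi_\eta=1$. The quadratic form $s\mapsto Q(C_0s)$ is therefore nonzero.

## Appendix E. Proofs of Theorem 2, Remark 1 and Proposition 1

**Theorem 2.** The upper bound follows from Lemma 2 and Theorem 1 with $a=b=d$.

To attain the first term of (4), mix $P_0$ with a law having zero outcomes and unequal expected sizes. The mixture is null, nondegenerate and nonsingular.

For the second term, mix the law of Appendix D.3 with $P_0$ and let $\varepsilon\to0$. Then $X\to(U,KU)$ with $U\sim\mathcal N(0,\sigma^2\Pi)$. Almost surely,
$$
T_\infty\to\frac{K^2|U|^4}{4K^2\sigma^2|U|^2}=\frac{|U|^2}{4\sigma^2}\sim\frac{\chi^2_d}4 .\qquad∎
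$$

**Remark 1.** Let $N_2\in\{1,3\}$ with $\Pr(N_2=3)=\frac12+t/\sqrt I$, and let all other sizes equal 2. Use (7) with $y_2=N_2-E[N_2]$ and all other $y_j=0$. Then $\eta=0$, so $D=0$.

The variables are uniformly bounded, so the expansions in Appendices A and B hold along this sequence. Let $v$ be the projection onto $\mathbb S$ of the coordinate vector of period 2. For a standard normal $\xi$,
$$
\sqrt I\widehat\pi\Rightarrow\frac{(\xi+2t)v}{2K},\qquad \sqrt I\widehat\eta\Rightarrow\frac{\xi v}2,\qquad T\Rightarrow\frac{\{(\xi+t)^2-t^2\}^2}{4(\xi+t)^2}.
$$
The limit exceeds $c$ exactly when $|\xi+t|$ lies outside the interval with endpoints $\sqrt{t^2+c}\pm\sqrt c$. For $t=3/2$ and $c=3.841$, this interval is $[0.508,4.428]$, and the probability is $0.140$. Mixing with $P_0$ gives nondegenerate sequences whose limiting rejection probabilities are arbitrarily close to this value. ∎

**Proposition 1.** Both $E[N_j]$ and $\tau^{(1)}_j$ are constant in $j$, so $P$ is singular. The number $n\kappa$ is the covariance of $N_j$ and $h(N_j)$ under the size-biased distribution. It is nonzero because $h$ is strictly monotone.

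We have $\psi_\pi=\Pi N/(Kn)$. Independence of the sizes and (2) give
$$
\Omega_{UU}=\frac{\operatorname{Var}(N_j)}{K^2n^2}\Pi,\qquad \Omega_{UV}=\frac\kappa K\Pi .
$$
Taking the trace of $\Omega_{UV}$ proves (5).

For the unadjusted estimator, (6) and the moment bound give $\operatorname{Var}\varphi^{(1)}_j=O[1/\{e_j(1-e_j)\}]$. Hence $\operatorname{tr}\Omega_{VV}=O(K\log K)$, and
$$
\operatorname{Var}(U\cdot V)=\operatorname{tr}(\Omega_{UU}\Omega_{VV})+\operatorname{tr}(\Omega_{UV}^2)=O(K^{-1}\log K).
$$
The denominator of $T_\infty$ has expectation twice this variance. As $K\to\infty$, the numerator therefore tends to $\kappa^2>0$ and the denominator to zero, both in probability. ∎

## Appendix F. Proof of Theorem 3

(a) Under homogeneity, (2) gives $E[\varphi\mid N]=0$. Estimating $q$ contributes
$$-\sum_j\tau^{(2)}_j(N_j/N_+-q_j)=0$$
to $\psi_{B_1}$. Thus $\psi_B$ and $\psi_\eta$ are linear in $\varphi$ and have mean zero given $N$. Since $\psi_\pi$ is a function of $N$, the vector $U$ is independent of $(G,V)$.

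Let $V_\perp=V-E[V\mid G]$, with covariance $\Sigma_\perp\succ0$. Formula (3) becomes
$$
W_\infty=G^\top\Omega_{GG}^{-1}G+\frac{(U\cdot V_\perp)^2}{U^\top\Sigma_\perp U+V^\top\Omega_{UU}V}. \tag{10}
$$
Let $W^*_\infty$ be the same expression with $V^\top\Omega_{UU}V$ deleted. Given $U$, it has the $\chi^2_3$ distribution. Almost surely,
$$G^\top\Omega_{GG}^{-1}G<W_\infty<W^*_\infty.$$
The observation at the end of Appendix B gives the strict inequalities between tail probabilities.

(b) Use the standard normal coordinates $\xi=(\Omega_{GG}^{-1/2}G,\ \Omega_\perp^{-1/2}(X-CG))$. By assumption, there is a point with $X=CG$ and $Q(X)\neq0$.

Euler's identity gives $\nabla Q^\top X=2Q(X)$. The second numerator in (3) therefore equals $Q(X)^2$ at that point, and so $W_\infty>|\xi|^2$ there.

By continuity and scaling, $W_\infty\ge(1+\delta)|\xi|^2$ on a nonempty open cone, for some $\delta>0$. Let $\rho>0$ be the Gaussian measure of the cone. Then
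$$
\Pr(W_\infty>c)\ge\rho\Pr\{\chi^2_{2d+2}>c/(1+\delta)\}.
$$
The right side decays at a strictly slower exponential rate than $\Pr(\chi^2_3>c)$.

(c) Mix the law of Appendix D.4 with $P_0$ and let $\varepsilon\to0$. The limit of $\Omega_{GG}$ is invertible, so $C\to C_0$, $\Omega_\perp\to0$ and $X\to C_0G$.

In (3), the second numerator tends to $Q(C_0G)^2$, which is almost surely positive. The denominator tends to zero. Hence $W_\infty\to\infty$ almost surely. ∎

## Appendix G. Proof of Theorem 4

(a) By Lemma 1, $\sqrt I(\widehat\tau-\tau^N)\Rightarrow\zeta\sim\mathcal N(0,\Sigma^\circ)$, where
$$
\Sigma^\circ=\operatorname{Cov}(\varphi-E[\varphi\mid N])\preceq\operatorname{Cov}\varphi=:\Sigma .
$$
This convergence is joint with $\sqrt I(\widehat\pi-\pi)\Rightarrow U$. The limits $\zeta$ and $U$ are independent, because $\psi_\pi$ is a function of $N$.

We also have $U\ne0$ almost surely. Otherwise every share $N_j/N_+$ would be constant. That would give $\varphi^{(2)}=\varphi^{(3)}$, contradicting $\Sigma\succ0$.

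Now $\widehat\gamma-\gamma^N=\widehat L(\widehat\tau-\tau^N)$. Dividing the third row of $\widehat L$ by $|\widehat\pi|$ leaves $W^*(\gamma^N)$ unchanged.

The rescaled matrix converges jointly to a matrix $L$ of rank three that is independent of $\zeta$. The nonzero block of its third row is $\pi/|\pi|$ if $\pi\ne0$, and $U/|U|$ otherwise. Therefore
$$
W^*(\gamma^N)\Rightarrow(L\zeta)^\top(L\Sigma L^\top)^{-1}L\zeta .
$$
Given $L$, this is a weighted sum of three independent $\chi^2_1$ variables, with weights in $[0,1]$. If each $E[\Delta_j\mid N]$ is constant, (2) gives $\Sigma^\circ=\Sigma$, and all weights equal one.

(b) Suppose $P$ is homogeneous and nonsingular. Estimating $p$ and $q$ then contributes nothing to the influence function of $\widehat\gamma$. The two covariance estimators, multiplied by $I$, have the same invertible limit. Thus $W-W^*(0)=o_p(1)$, and their common limit distribution is continuous.

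If $P$ is singular, repeat Appendix B with the increments $a_i$ set to zero. This gives $\{W,W^*(0)\}\Rightarrow(W_\infty,W^*_\infty)$, with the limits defined at (10). Both probability statements follow from the proof of Theorem 3(a).

Mutual contiguity preserves convergence of probabilities to zero in both directions, including along subsequences. This proves the last claim. ∎

## Appendix H. Proof of Theorem 5

Let $E_I\subset\mathbb S$ be the span of $\pi_I$, possibly $\{0\}$. The subspace
$$\mathcal L_I=\{0\}\times E_I\times E_I^\perp$$
has dimension $d$, lies in the null set, and contains $\vartheta_I$.

Consequently, $M$ is at most the squared distance from $\sqrt I(\widehat\vartheta-\vartheta_I)$ to $\mathcal L_I$, in the metric $(I\widehat V_\vartheta)^{-1}$. Every subsequence has a further subsequence along which $\mathcal L_I$ converges. Along it, the squared distance converges to a chi-square variable with $(2d+2)-d=J-1$ degrees of freedom. This proves the bound.

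For sharpness, note that the null set is a closed cone. At a fixed nondegenerate singular law in the global null,
$$
M\Rightarrow G^\top\Omega_{GG}^{-1}G+\min_{Q(x)=0}(X_\perp-x)^\top\Omega_\perp^{-1}(X_\perp-x),\qquad X_\perp=X-CG .
$$
The two terms are independent, and the first is $\chi^2_2$.

Use the mixtures of $P_0$ with the law of Appendix D.3. The pairs $(N_j,\Delta_j)$ are exchangeable over $j$, so $E[\psi_B\mid N]$ is a symmetric function of $N$. It is therefore uncorrelated with $\psi_\pi=\Pi N/(2K)$.

It follows that the first component of $X_\perp$ is $U$. Since $\operatorname{Cov}(V-KU)\to0$ as $\varepsilon\to0$, the matrix $\Omega_\perp$ converges to the covariance of $(U,KU)$ with $U\sim\mathcal N(0,\sigma^2\Pi)$.

Whiten $X_\perp$ and diagonalize $Q$, obtaining standard normal coordinates $(\xi_+,\xi_-)\in\mathbb R^d\times\mathbb R^d$. The $d$ positive eigenvalues tend to $K\sigma^2$, and the $d$ negative ones tend to zero. Any bounded sequence of points $(x_+,x_-)$ on these cones must then satisfy $x_+\to0$.

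The nearest points to $(\xi_+,\xi_-)$ are bounded, because each cone contains the origin. The lower limit of the second term is therefore at least $|\xi_+|^2\sim\chi^2_d$. By Fatou's lemma and the upper bound, the limiting rejection probabilities tend to $\Pr(\chi^2_{d+2}>c)$. ∎
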